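# A Short Proof of Q-Order I+2 for the Wright–Zhang Method on Monotone LCPs with a Strictly Complementary Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infeasible-interior-point method of Wright and Zhang for monotone linear complementarity problems takes up to $I+1$ steps with each matrix factorization. Assuming a strictly complementary solution and a bounded solution set, they proved that the complementarity gap either vanishes after finitely many steps or converges to zero with Q-order at least $I+2$. We give a short, self-contained proof that rests on one estimate for the search directions. The proof needs a strictly complementary solution, but it does not need the solution set to be bounded.

## 1 Introduction

Given $q\in\mathbb R^n$ and a positive semidefinite $n\times n$ matrix $M$, not necessarily symmetric, the monotone linear complementarity problem (LCP) asks for a pair $(x,y)$ such that

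$$y=Mx+q,\qquad (x,y)\ge 0,\qquad x^Ty=0. \tag{1}$$

A solution is *strictly complementary* if $x+y>0$.

Wright and Zhang [8] proposed an algorithm for (1) that follows each Newton step with up to $I$ further steps computed from the same matrix. Their main result [8, Theorems 5.1 and 5.2] assumes that a strictly complementary solution exists, that the solution set is bounded, and that termination is not finite. It states that eventually every iteration consists of $I+1$ "fast" steps, and that the gap converges to zero with Q-order at least $I+2$. The rate is superquadratic when $I\ge1$.

The proof in [8] compares each computed direction with the exact Newton direction at the current point. The bound on the exact direction and the global convergence analysis are imported from Wright [7]. We prove the same result, for the same algorithm and parameter ranges, without these results and without the boundedness assumption.

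The idea is to change the object of comparison. Rename the variables so that a strictly complementary solution has the form $(x^*,0)$. Near any iterate there is then a point $(x+w,0)$ that satisfies the linear equations of the problem. The end point $(x+u,y+v)$ of a full step satisfies them too, whichever matrix was used to compute it. Monotonicity therefore applies to the difference of these two points. The resulting estimate, Lemma 3.3, serves for fresh and reused matrices and for both the global and the local analysis. It is a relative estimate, so no bound on the iterates is required.

Section 2 states the algorithm, and Section 3 proves the estimate. We deduce global convergence in Section 4 and the main result in Section 5. Section 6 discusses earlier work and the sources of the ideas we use.

Throughout, $e=(1,\dots,1)^T$ and $\|\cdot\|$ is the Euclidean norm. Products such as $xy$, absolute values, and inequalities between vectors are componentwise. The constants $C_1,C_2,\dots$ may depend on the problem, the starting point, and the parameters, but not on the iteration index $k$ or on $I$.

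## 2 The Algorithm

The parameters are an integer $I\ge0$ and numbers

$$\bar\gamma,\bar\sigma\in(0,\tfrac12),\qquad 0<\gamma_{\min}<\gamma_{\max}\le\tfrac12,\qquad \rho\in(0,\bar\gamma),\qquad \tau\in(\rho,1).$$

We write

$$g=\gamma_{\max}-\gamma_{\min},\qquad \gamma(t)=\gamma_{\min}+\bar\gamma^{\,t-1}g\quad (t=1,2,\dots).$$

A point $(x,y)$ has gap $\mu=x^Ty/n$ and residual $r=y-Mx-q$. At the main iterate $(x^k,y^k)$ these are denoted by $\mu_k$ and $r^k$.

During iteration $k$, a step from the current point $(x,y)$ is determined by three numbers $(\tilde\sigma,\tilde\beta,\tilde\gamma)$. Its direction $(u,v)$ solves

$$Mu-v=r,\qquad y^ku+x^kv=-xy+\tilde\sigma\mu e. \tag{2}$$

The matrix of this system depends only on $(x^k,y^k)$. It is nonsingular when $(x^k,y^k)>0$, as the proof of Lemma 3.1 shows. Put $\mu(\alpha)=(x+\alpha u)^T(y+\alpha v)/n$. The step length is

$$\tilde\alpha=\arg\min_{\alpha\in[0,\hat\alpha]}\mu(\alpha), \tag{3}$$

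where $\hat\alpha\le1$ is as large as possible subject to the following conditions holding on all of $[0,\hat\alpha]$:

$$\mu(\alpha)\ge(1-\tilde\beta)(1-\alpha)\mu\quad\text{if } r\ne0, \tag{4a}$$

$$(x+\alpha u)(y+\alpha v)\ge\tilde\gamma\,\mu(\alpha)\,e. \tag{4b}$$

The algorithm keeps a counter $t$ and uses two kinds of step:

- a *fast* step has $\tilde\sigma=0$, $\tilde\beta=\bar\gamma^t$, $\tilde\gamma=\gamma(t+1)$;
- a *safe* step has $\tilde\sigma\in[\bar\sigma,\frac12]$, $\tilde\beta=0$, $\tilde\gamma=\gamma(t)$.

It starts from $t_0=1$ and a point $(x^0,y^0)>0$ with $x^0y^0\ge\gamma_{\max}\mu_0e$. Iteration $k$ is as follows.

> $(x,y,t)\leftarrow(x^k,y^k,t_k)$;
> **for** $i=0,1,\dots,I$
> &emsp;compute the fast step;
> &emsp;**if** $\mu(\tilde\alpha)\le\rho\mu$ **then** accept it and set $t\leftarrow t+1$;
> &emsp;**else** compute the safe step, and leave the loop if $i\ge1$ and $\mu(\tilde\alpha)>\tau\mu$;
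> &emsp;$(x,y)\leftarrow(x,y)+\tilde\alpha(u,v)$;
> **end for**
> $(x^{k+1},y^{k+1},t_{k+1})\leftarrow(x,y,t)$.

Pass $i=0$ is the main step of [8], and passes $1,\dots,I$ are its procedure **improve**. The algorithm stops if $\mu=0$. As in [8], we assume from now on that this never happens. A *generated point* is any value taken by $(x,y)$.

**Lemma 2.1** *The gap never increases. There is a constant $\hat\beta>0$ such that every generated point, with its counter $t$, satisfies*

$$(x,y)>0,\qquad xy\ge\gamma(t)\mu e,\qquad r=\nu r^0,\qquad \hat\beta\nu\mu_0\le\mu \tag{5}$$

*for some $\nu\in[0,1]$.*

*Proof.* By (3), $\mu(\alpha)\ge\mu(\tilde\alpha)>0$ on $[0,\tilde\alpha]$. In particular the gap does not increase. By (4b), no component vanishes along the step, and the second relation in (5) is preserved.

Start with $\nu=1$ if $r^0\neq0$ and with $\nu=0$ otherwise. Each step multiplies $r$ by $1-\tilde\alpha$, and we update $\nu$ in the same way. While $\nu>0$, condition (4a) shows that a step multiplies $\nu/\mu$ by at most $1/(1-\tilde\beta)$. Safe steps have $\tilde\beta=0$, and successive accepted fast steps have $\tilde\beta=\bar\gamma,\bar\gamma^2,\dots$. We may therefore take $\hat\beta=\prod_{t\ge1}(1-\bar\gamma^t)>0$. ∎

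## 3 Technical Results

The following assumption is in force for the rest of the paper.

**Assumption 1** *The monotone problem (1) has a strictly complementary solution $(x^*,y^*)$.*

For each $j$ with $y_j^*>0$, interchange the names of $x_j$ and $y_j$, and those of $u_j$ and $v_j$. We use the new names from here on, so that

$$x^*>0,\qquad y^*=0.$$

The residual becomes $r=Qx+Ry-q$, where $Q$ and $R$ arise from $-M$ and the identity matrix by exchanging the corresponding columns. The first equation in (2) becomes $Qu+Rv=-r$. The rest of the algorithm and Lemma 2.1 are unaffected. Inner products of pairs are also unaffected, so positive semidefiniteness of $M$ gives

$$Qa+Rb=0\quad\Longrightarrow\quad a^Tb\ge0. \tag{6}$$

We begin with two standard consequences of (6).

**Lemma 3.1** *If $Qa+Rb=0$ and $y^ka+x^kb=h$, then*

$$|a|\le\frac{\|h\|}{\gamma_{\min}\mu_k}\,x^k,\qquad |b|\le\frac{\|h\|}{\gamma_{\min}\mu_k}\,y^k.$$

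*Proof.* Square the $j$th component of the second equation, divide by $x_j^ky_j^k$, and sum over $j$. Dropping the term $2a^Tb\ge0$ leaves

$$\sum_j x_j^ky_j^k\left[\Big(\frac{a_j}{x_j^k}\Big)^2+\Big(\frac{b_j}{y_j^k}\Big)^2\right]\le\sum_j\frac{h_j^2}{x_j^ky_j^k}.$$

Now use $x_j^ky_j^k\ge\gamma_{\min}\mu_k$ on both sides. ∎

**Lemma 3.2** *There is a constant $C_1\ge1$ such that, for every generated point $(x,y)$,*

$$y\le C_1\mu e,\qquad x\ge e/C_1,$$

*and there is a vector $w$ with $Q(x+w)=q$ and $|w|\le C_1\mu e$.*

*Proof.* Let $\bar x=\nu x^0+(1-\nu)x^*$. The point $(\bar x,\nu y^0)$ has residual $\nu r^0=r$. Hence (6) gives $(x-\bar x)^T(y-\nu y^0)\ge0$, and so

$$\bar x^Ty\le n\mu+\nu\,\bar x^Ty^0.$$

Each $\bar x_j$ lies between the fixed positive numbers $x_j^0$ and $x_j^*$, and $\nu=O(\mu)$ by (5). Thus $y=O(\mu)$. The inequality $xy\ge\gamma_{\min}\mu e$ then bounds $x$ from below.

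The system $Qw=q-Qx$ is consistent, because $x^*-x$ solves it. Its right-hand side equals $Ry-\nu r^0=O(\mu)$. Take $w=Q^+(q-Qx)$, where $Q^+$ is the pseudoinverse of $Q$. ∎

We can now prove the estimate on which the rest of the analysis depends.

**Lemma 3.3** *There is a constant $C_2\ge1$ with the following property. Let $(u,v)$ solve (2), with $\tilde\sigma\ge0$, at a point $(x,y)$ generated in iteration $k$. If $|x-x^k|\le\delta x^k$ for some $\delta\in[0,\frac12]$, then*

$$|u|\le\Delta x^k,\qquad |y+v|\le\Delta y^k,\qquad\text{where }\ \Delta=C_2(\mu_k+\delta+\tilde\sigma)\frac{\mu}{\mu_k}.$$

*Proof.* Take $w$ from Lemma 3.2. The points $(x+u,y+v)$ and $(x+w,0)$ both have zero residual, so their difference $(a,b)=(u-w,\,y+v)$ satisfies $Qa+Rb=0$. By (2),

$$h:=y^ka+x^kb=(x^k-x)y-y^kw+\tilde\sigma\mu e.$$

Since $\delta\le\frac12$, we have

$$x^ky\le2xy\le2n\mu e. \tag{7}$$

Together with Lemma 3.2, this gives $|h|\le(2n\delta+C_1^2\mu_k+\tilde\sigma)\mu e$. Lemma 3.1 now bounds $u-w$ and $y+v$. Finally, $|w|\le C_1^2\mu x^k$ by Lemma 3.2. The result follows with $C_2=C_1^2(1+2n^{3/2}/\gamma_{\min})$. ∎

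## 4 Global Convergence

We first apply Lemma 3.3 with $\delta=0$.

**Theorem 4.1** *Under Assumption 1, there is a constant $\eta<1$ such that, for all $k$,*

$$\mu_{k+1}\le\eta\mu_k,\qquad \frac{\mu_{k+1}}{\bar\gamma^{t_{k+1}}}\le\eta\,\frac{\mu_k}{\bar\gamma^{t_k}}.$$

*Proof.* An accepted fast step multiplies both $\mu$ and $\mu/\bar\gamma^t$ by at most $\rho/\bar\gamma<1$. A safe step leaves $t$ unchanged and does not increase $\mu$. It is therefore enough to show that a safe step in pass $i=0$ reduces $\mu$ by a fixed factor.

In that pass $(x,y)=(x^k,y^k)$. Lemma 3.3 gives $|u|\le\Delta_0x$ and $|v|\le(1+\Delta_0)y$, where $\Delta_0=C_2(\mu_0+1)$. Hence $|uv|\le C_3\mu e$ with $C_3=n\Delta_0(1+\Delta_0)$. By (2),

$$(x+\alpha u)(y+\alpha v)=(1-\alpha)xy+\alpha\tilde\sigma\mu e+\alpha^2uv.$$

For $0\le\alpha\le\bar\alpha:=\bar\sigma/(3C_3)$, it follows that

$$\tfrac23\alpha\tilde\sigma\mu e\ \le\ (x+\alpha u)(y+\alpha v)-(1-\alpha)xy\ \le\ \tfrac43\alpha\tilde\sigma\mu e. \tag{8}$$

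Averaging the components, we obtain

$$(1-\alpha)\mu\le\mu(\alpha)\le(1-\alpha)\mu+\tfrac43\alpha\tilde\sigma\mu.$$

The lower bound gives (4a). The upper bound and (8) give (4b), because $xy\ge\tilde\gamma\mu e$ and $\tilde\gamma\le\frac12$. Thus $\hat\alpha\ge\bar\alpha$. Since $\tilde\sigma\le\frac12$, we conclude from (3) that $\mu(\tilde\alpha)\le\mu(\bar\alpha)\le(1-\bar\alpha/3)\mu$. Take $\eta=\max(\rho/\bar\gamma,\,1-\bar\alpha/3)$. ∎

## 5 Local Convergence

We now apply Lemma 3.3 with $\tilde\sigma=0$, first to a single step and then to a whole iteration. Let $C_4=16nC_2/g$.

**Lemma 5.1** *Let $(x,y)$ be the current point and $t$ the counter at the start of a pass in iteration $k$. Suppose that, for some $\chi\ge1$,*

$$|x-x^k|\le(\chi-1)\mu_kx^k,\qquad C_4\chi\mu_k\le\rho\bar\gamma^t.$$

*Then the fast step is accepted, and*

$$|u|\le C_2\chi\mu\,x^k,\qquad \mu(\tilde\alpha)\le C_4\chi\frac{\mu_k}{\bar\gamma^t}\,\mu.$$

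*Proof.* The second hypothesis implies $C_2\chi\mu_k\le\frac12$. Lemma 3.3 therefore applies with $\delta=(\chi-1)\mu_k\le\frac12$ and $\Delta=C_2\chi\mu\le\frac12$. This proves the bound on $u$, and shows that $|x+\alpha u|\le2x^k$ for $\alpha\in[0,1]$.

Writing $y+\alpha v=(1-\alpha)y+\alpha(y+v)$, we have

$$(x+\alpha u)(y+\alpha v)-(1-\alpha)xy=\alpha(1-\alpha)uy+\alpha(x+\alpha u)(y+v).$$

The right-hand side is bounded in absolute value by $\Delta x^ky+2\Delta x^ky^k$. By (7) and $\mu\le\mu_k$, this is at most $4n\Delta\mu_ke$. Put $\theta=C_4\chi\mu_k/(2\bar\gamma^t)\le\rho/2$ and $\epsilon=4n\Delta\mu_k=\frac12g\bar\gamma^t\theta\mu$. Then, for $\alpha\in[0,1]$,

$$|(x+\alpha u)(y+\alpha v)-(1-\alpha)xy|\le\epsilon e,\qquad |\mu(\alpha)-(1-\alpha)\mu|\le\epsilon. \tag{9}$$

Now let $0\le\alpha\le1-\theta$, so that $2\epsilon\le g\bar\gamma^t(1-\alpha)\mu$. The second bound in (9) gives (4a). Since $\bar\gamma<\frac12$, we have $\gamma(t)-\gamma(t+1)\ge g\bar\gamma^t$. Hence (5) and (9) yield

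$$(x+\alpha u)(y+\alpha v)-\gamma(t+1)\mu(\alpha)e\ \ge\ \big[g\bar\gamma^t(1-\alpha)\mu-2\epsilon\big]e\ \ge\ 0,$$

which is (4b). Thus $\hat\alpha\ge1-\theta$, and (3) gives

$$\mu(\tilde\alpha)\le\mu(1-\theta)\le\theta\mu+\epsilon\le2\theta\mu\le\rho\mu.$$

This proves both the bound on $\mu(\tilde\alpha)$ and the acceptance of the step. ∎

The next two theorems are the main results of [8], with the boundedness hypothesis removed. Define

$$\bar\chi=\exp\Big(\frac{C_2}{1-\rho}\Big),\qquad C_5=C_4\bar\chi.$$

**Theorem 5.2** *Suppose that Assumption 1 holds and that the algorithm does not terminate. Then there is a smallest index $K$ such that*

$$C_5\,\frac{\mu_K}{\bar\gamma^{t_K+I}}\le\rho. \tag{10}$$

*Every iteration $k\ge K$ consists of $I+1$ accepted fast steps, and*

$$\mu_{k+1}\le\mu_k\prod_{i=0}^{I}\frac{C_5\mu_k}{\bar\gamma^{t_k+i}}. \tag{11}$$

*Proof.* By Theorem 4.1, $K$ exists and (10) holds with any $k\ge K$ in place of $K$. Fix such a $k$, and let

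$$\chi_i=\prod_{l=0}^{i-1}(1+C_2\rho^l)\le\bar\chi,\qquad \chi_0=1.$$

We show by induction on $i=0,\dots,I+1$ that the first $i$ passes accept fast steps, and that after them

$$t=t_k+i,\qquad \mu\le\rho^i\mu_k,\qquad |x-x^k|\le(\chi_i-1)\mu_kx^k. \tag{12}$$

The case $i=0$ is trivial. If the claim holds for some $i\le I$, then (10) and (12) allow us to apply Lemma 5.1 with $\chi=\chi_i$. The next fast step is therefore accepted, and

$$|x+\tilde\alpha u-x^k|\le(\chi_i-1+C_2\chi_i\rho^i)\mu_kx^k=(\chi_{i+1}-1)\mu_kx^k.$$

This completes the induction. Multiplying the $I+1$ bounds on the gap from Lemma 5.1 gives (11). ∎

**Theorem 5.3** *Under the hypotheses of Theorem 5.2, $\mu_k$ converges to zero with Q-order at least $I+2$, that is,*

$$\liminf_{k\to\infty}\frac{\log\mu_{k+1}}{\log\mu_k}\ge I+2.$$

*Proof.* By Theorem 4.1, the product in (11) tends to zero. Hence $\log\mu_{k+1}-\log\mu_k\to-\infty$, and so $k/\log\mu_k\to0$. Since $t_k\le1+(I+1)k$, taking logarithms in (11) gives

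$$\log\mu_{k+1}\le(I+2)\log\mu_k+O(k).$$

Divide by $\log\mu_k$, which is negative for large $k$. ∎

Boundedness of the iterates, which [8] obtains from boundedness of the solution set, now follows as a consequence.

**Corollary 5.4** *Under the hypotheses of Theorem 5.2, the iterates $(x^k,y^k)$ converge to a strictly complementary solution, with Q-order at least $I+2$.*

*Proof.* By (12), $|x^{k+1}-x^k|\le\bar\chi\mu_kx^k$ for $k\ge K$. Since $\mu_k$ decreases geometrically, $\{x^k\}$ is bounded and converges to a limit $x^\infty$, with $\|x^k-x^\infty\|=O(\mu_k)$. Lemmas 2.1 and 3.2 show that $x^\infty>0$ and that $r^k$ and $y^k$ are $O(\mu_k)$. Thus $(x^\infty,0)$ is a strictly complementary solution.

Moreover, $n\mu_k\le\|x^k\|\,\|y^k\|$. The distance from $(x^k,y^k)$ to the limit therefore lies between two positive multiples of $\mu_k$, and Theorem 5.3 gives the rate. ∎

## 6 Final Comments

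The algorithm and the rate are due to Wright and Zhang [8], who built on Wright [7]. From [8] we have also kept the invariants of Lemma 2.1, the ratio $\mu/\bar\gamma^t$, the product that defines $\chi_i$, and the closing argument with logarithms. The simplification lies in Lemmas 3.3 and 5.1. They replace the separate estimates for exact directions, for the differences between exact and computed directions on each index set, and for the derivative of $\mu(\alpha)$. No error bound for the LCP or for linear inequalities is needed either, since the comparison point $(x+w,0)$ is not required to be nonnegative.

Several ingredients come from other work. The scaling argument of Lemma 3.1 is classical; see Kojima, Mizuno, and Yoshise [3]. The bound on $y$ in Lemma 3.2 and the treatment of the safe step are standard for infeasible methods [7, 10]. The renaming into large and small variables follows Bonnans and Gonzaga [1]. Bounds of order $\mu$ on the exact fast direction appear in Ye and Anstreicher [9] and in [1, 7].

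The closest precedent we know for Lemma 3.3 is the approach of Tseng [6], who uses the distance to the solution set to analyze Newton-type methods when solutions are not isolated. Our lemma carries out a comparison of this kind for a reused matrix and in relative terms. Mehrotra [4] and Gonzaga and Bonnans [2] obtained high Q-orders by reusing the matrix in other path-following algorithms. Potra [5] proved Q-superlinear convergence of the iterates for several methods, including that of [8]. Corollary 5.4 is included to show that such a conclusion needs no boundedness assumption here.

Assumption 1 is strictly weaker than the hypotheses of [8]. For example, if $q=0$ and $M=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$, the solutions in the original variables are $x=(s,s)$, $y=0$ with $s\ge0$. They form an unbounded set and are strictly complementary for $s>0$.

The paper [8] also carries over two results from [7]: global convergence without strict complementarity, and a polynomial complexity bound. These are separate from its main theorem, and we have neither used nor reproved them.
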